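\documentclass[pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Emem}{E_{\mathrm{mem}}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Sequential channel simulation can cost more entanglement than parallel simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum channel has a parallel entanglement cost, for simulators that receive all inputs
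together, and a sequential one, for simulators that must deliver each output before the next
input arrives. Wilde [Phys.~Rev.~A \textbf{98}, 042338 (2018)] proved that the two agree for
resource-seizable, teleportation-simulable channels and asked whether they can ever differ.
This paper shows that they can. We prove a new lower bound on the sequential cost of every
finite-dimensional channel, and we construct finite-dimensional channels for which this method
gives strictly more than the parallel cost. Each is a coherently controlled combination of just
two resource-seizable channels. The sequential cost is known to lie between the parallel cost
and the single-use entanglement of formation, and our examples place it within any prescribed
fraction of that interval from its upper end. The separation allows two-way classical
communication, and it persists for non-adaptive discriminators and for a sufficiently small
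constant error. The gap that we obtain is very small in absolute terms, and the examples rely
on a probabilistic existence argument.
\end{abstract}

\maketitle

\section{Introduction}

Preparing many copies of a mixed bipartite state can require less entanglement per copy than
the entanglement of formation of one copy suggests. The optimal rate under local operations and
classical communication (LOCC) is the regularized entanglement of formation \cite{BDSW96,HHT01},
and the regularization cannot be dropped \cite{Shor04,H09}. The saving is available even if the
copies are requested one at a time, because they can be made in advance.

For a channel $\cN$, the order of events could matter, since the inputs are unknown in advance.
Berta \textit{et al.}~\cite{BBCW13} studied simulators that receive all inputs together. They
showed that the resulting parallel cost $E_C^{(p)}(\cN)$ is the regularization of the channel's
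entanglement of formation $E_F(\cN)$. Wilde \cite{W18} introduced the sequential cost
$E_C(\cN)$, for simulators that answer one call at a time. His main theorem
\cite[Theorem~1]{W18} concerns a channel that can be implemented by LOCC from a state $\omega$,
and from which $\omega$ can be recovered by LOCC. For such a \emph{resource-seizable} channel,
\begin{equation}
E_C(\cN)=E_C^{(p)}(\cN)=E_C(\omega). \label{eq:wilde}
\end{equation}
He closed by asking whether any channel violates the first equality.

That equality has since been extended well beyond the resource-seizable case. Following work on
the parallel cost of amplitude damping \cite{TZBW26}, Fang \cite{F26} proved it for all qubit
channels. Adesso and Fang \cite{AF26} proved it whenever the input or the output is a qubit. It
holds for thermal, amplifier, and additive-noise bosonic channels \cite{A26}; see \cite{GA26}
for multimode Gaussian channels. For an arbitrary finite-dimensional channel, the best bounds
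known to us are \cite[Lemma~4]{AF26}
\begin{equation}
E_C^{(p)}(\cN)\le E_C(\cN)\le E_F(\cN). \label{eq:sandwich}
\end{equation}

In this paper, we go beyond the lower bound in \eqref{eq:sandwich}, which is the converse used
to prove \eqref{eq:wilde}. Theorem~\ref{thm:converse} is a converse for all finite-dimensional
channels that uses the causal structure of the simulator. Theorem~\ref{thm:separation} applies
it to answer Wilde's question: for every $\kappa\in(0,1)$, there is a finite-dimensional channel
with
\begin{equation}
E_C(\cN)>E_C^{(p)}(\cN)
\qquad\text{and}\qquad
E_C(\cN)\ge(1-\kappa)E_F(\cN)+\kappa E_C^{(p)}(\cN). \label{eq:main}
\end{equation}
Thus a sequential simulator can be forced to give up nearly all of the saving from
regularization. The input space of this channel is a direct sum of two subspaces, and on each of
them the channel is resource-seizable and obeys \eqref{eq:wilde}.

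The mechanism is as follows. If two inputs produce the same state of the environment, then a
good simulator cannot learn which of them it is being fed, however long it runs. Its memory must
suit both. In our example, the first input uses up almost the whole entanglement budget, so that
Bob's memory can be only weakly entangled with the systems being produced. The second input is
cheap only if this entanglement is considerably stronger. The need to keep a simulator ignorant
of its inputs is familiar from entanglement spread \cite{BDHSW14}, and it shapes the protocol of
\cite{AF26}. Here it yields a converse.

Section~\ref{sec:setting} fixes the model and lists the results that we borrow.
Section~\ref{sec:converse} proves the general lower bound. Section~\ref{sec:example} constructs
the channels and proves the separation, with one estimate deferred to
Appendix~\ref{app:coherence}. Section~\ref{sec:conclusion} discusses what remains open.

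\section{Parallel and sequential simulation}
\label{sec:setting}

All systems are finite dimensional, with no bound on the size of the simulator's memory. An LOCC
protocol may have any finite number of rounds of two-way communication. Admitting limits of such
protocols does not change the costs. Logarithms are natural, so costs must be divided by $\ln2$
to be expressed in ebits. We write $\Phi$ for a maximally entangled state, $\pi$ for a maximally
mixed state, $\av{\cdot}$ for an expectation value, and $D$ for relative entropy. Constants
hidden in $O(\cdot)$ are absolute.

\subsection{The two entanglement costs}

A parallel code for $n$ uses of $\cN_{A\to B}$ is a single LOCC channel acting on $A^n$ and on a
maximally entangled state of Schmidt rank $M$. Its rate is $\frac1n\ln M$. Its \emph{parallel
error} is half the diamond distance between the implemented map and $\cN^{\otimes n}$. The cost
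$E_C^{(p)}(\cN)$ is the infimum of the rates achievable with vanishing error as $n\to\infty$.
Let $E_F(\cN)$ be the largest entanglement of formation of $(\mathrm{id}\otimes\cN)(\phi)$ over
pure inputs $\phi$. Then, for states \cite{HHT01} and channels \cite{BBCW13} respectively,
\begin{equation}
E_C(\rho)=\lim_{n\to\infty}\frac1nE_F(\rho^{\otimes n}),\qquad
E_C^{(p)}(\cN)=\lim_{n\to\infty}\frac1nE_F(\cN^{\otimes n}). \label{eq:reg}
\end{equation}

A sequential code \cite{W18} starts from $\Phi_{\bar A_0\bar B_0}$ of Schmidt rank $M$ and
applies LOCC channels
\begin{equation}
\mathcal{L}^{(t)}:A_t\bar A_{t-1}\bar B_{t-1}\to B_t\bar A_t\bar B_t,\qquad t=1,\dots,n.
\end{equation}
Here $\bar A_t$ and $\bar B_t$ are the memories of Alice and Bob. Its \emph{sequential error} is
the largest trace distance between the real and ideal final states of a discriminator who may
process each output before supplying the next input. The cost $E_C(\cN)$ is the infimum of the
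rates achievable with vanishing sequential error. A sequential code also has a parallel error,
which is at most its sequential error. Our lower bounds use only the parallel error.

\subsection{Channels that return a system to the sender}
\label{sec:return}

It is convenient to allow channels $\cG_{C\to RB}$ in which Alice supplies $C$ and receives $R$,
while Bob receives $B$. Sequential codes and $E_C(\cG)$ are defined as above, with Alice also
releasing $R_t$ in round $t$.

Such a channel defines an ordinary channel $\cN^{\cG}_{CA'\to BW}$, where $|A'|=|R|$. It applies
$\cG$ to $C$, performs a complete Bell measurement on $A'R$, and gives Bob the classical outcome
$W$ along with $B$.

One use of $\cN^{\cG}$ implements $\cG$ by LOCC. Alice prepares $\Phi_{\tilde RA'}$ locally and
feeds $A'$ to the channel. Bob reports $W$, and Alice applies the teleportation correction to
$\tilde R$. The effect is to teleport $R$ into $\tilde R$. Doing this in each round converts a
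sequential code for $\cN^{\cG}$ into one for $\cG$, with the same rate and no larger errors. In
particular,
\begin{equation}
E_C(\cN^{\cG})\ge E_C(\cG). \label{eq:reduction}
\end{equation}

\subsection{Results used in the proofs}

Besides \eqref{eq:reg} and textbook entropy inequalities, we use the following facts. The Bures
distance between two states is the least norm distance between their purifications. It is a
metric, contracts under channels, and bounds the trace distance from above.

\begin{enumerate}
\item[(F1)] \textit{Continuity} \cite{Winter16}. If two states have trace distance at most
$\delta\le1$, their values of $H(A|B)$ differ by at most $2\delta\ln|A|+g(\delta)$, where
$g(x)=(1+x)\ln(1+x)-x\ln x$.

\item[(F2)] \textit{Marginal bound} \cite[Theorem~1.1]{S26}, \cite[Theorem~1]{LLRWZ26}. Every
state $\rho_{A_1B_1A_2B_2}$ satisfies $E_C(\rho_{A_1B_1}\otimes\rho_{A_2B_2})\le E_C(\rho)$
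across the cut $A_1A_2:B_1B_2$.

\item[(F3)] \textit{Recovery} \cite{FR15}. For every $\Omega_{PQT}$, there is a channel
$\cR_{T\to PT}$ such that $\cR(\Omega_{QT})$ is within Bures distance $\sqrt{I(P;Q|T)}$ of
$\Omega$.

\item[(F4)] \textit{One-way tests} \cite{LW14}, strengthening \cite{BCY11}. Let $\mathcal{M}$ be
a measurement of $Q$ followed by an outcome-dependent measurement of $P$. For every
$\Omega_{PQT}$, there is a separable $\sigma_{PQ}$ with
$D(\mathcal{M}(\Omega_{PQ})\Vert\mathcal{M}(\sigma))\le I(P;Q|T)$.

\item[(F5)] \textit{Nearly free matrices}. The norm of a fixed polynomial in independent Haar
orthogonal matrices and their inverses converges almost surely, as the size grows, to its norm
in the regular representation of the free group \cite{CM14}. In that representation, a linear
combination of distinct reduced words of length $\ell$ with coefficient vector $x$ has norm at
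most $(\ell+1)\Vert x\Vert_2$ \cite{Haa79}.
\end{enumerate}

We also use Pinsker's inequality $D(p\Vert p')\ge\frac12\Vert p-p'\Vert_1^2$ and the Hellinger
bound $D(p\Vert p')\ge\sum_x(\sqrt{p_x}-\sqrt{p'_x})^2$.

\section{A lower bound on the sequential entanglement cost}
\label{sec:converse}

Let $\cG_{A\to RB}$ have the isometric extension $V:A\to RBE$. Ordinary channels are the case of
trivial $R$. Call a finite family $\{\varphi^c_{\hat RA}\}_{c\in\cC}$ of pure inputs, with
$|\hat R|=|A|$, \emph{hidden} if all the states $V|\varphi^c\rangle$ have the same marginal
$\omega_E$. Let $|\omega\rangle_{PE}$ be a minimal purification of that marginal. There are then
isometries $J_c:P\to\hat RRB$ with
\begin{equation}
V|\varphi^c\rangle=J_c|\omega\rangle_{PE}.
\end{equation}
Let $\cB_c:P\to B$ be the channel that applies $J_c$ and discards $\hat RR$. Given a state
$\Omega_{PQT}$, a subscript $c$ on an entropy means that it is evaluated on $\cB_c(\Omega)$.

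\begin{definition}[Memory bound]
\label{def:mem}
For a hidden family indexed by $\cC$, let
\begin{equation}
\Emem(\cG,\cC)\equiv\inf_{\Omega}\,\max_{c\in\cC}\,\max\Big\{H(B|Q)_c,\
\tfrac12\big[H(B|Q)_c+H(B|QT)_c+I(P;Q|T)_\Omega\big]\Big\}. \label{eq:mem}
\end{equation}
The infimum is over all finite-dimensional extensions $\Omega_{PQT}$ of $\omega_P$.
\end{definition}

In the proof below, $Q$ is Bob's memory and $T$ contains the earlier outputs. The term
$\frac12I(P;Q|T)$ is at least the squashed entanglement \cite{CW04} between $P$ and $Q$. What
matters most is that a single $\Omega$ has to serve for every $c$ and for both expressions.

\begin{theorem}
\label{thm:converse}
For every finite-dimensional channel $\cG_{A\to RB}$ and every hidden family,
\begin{equation}
E_C(\cG)\ge\Emem(\cG,\cC).
\end{equation}
More precisely, suppose that a sequential code has parallel error at most $\varepsilon$ and that
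$\delta\equiv\sqrt{2|\cC|\varepsilon}\le1$. Then
\begin{equation}
\frac1n\ln M\ge\Emem(\cG,\cC)-4\delta\ln(|A||R||B|)-2g(\delta). \label{eq:finite}
\end{equation}
\end{theorem}

\begin{proof}
We first account for entanglement round by round, as in amortization arguments \cite{KW18}.
Refine the protocol so that each outcome of each local operation has a single Kraus operator and
is announced. Let $X_t$ be the transcript of the first $t$ rounds. Fix $c$, supply a fresh copy
of $\varphi^c$ in every round, and write $S_t=\hat R_tR_tB_t$. Conditioned on $X_t$, the state of
$S^t\bar A_t\bar B_t$ is pure. Define
\begin{align}
u_t&=H(\bar B_t|X_t),\\
v_t&=\tfrac12I(\bar A_t;\bar B_t|X_t)=\tfrac12\big[H(\bar B_t|X_t)+H(\bar B_t|S^tX_t)\big],
\end{align}
where the last equality follows from purity. Both quantities are non-negative, and
$u_0=v_0=\ln M$.

The entropy of entanglement of a pure state does not increase on average under LOCC. Placing
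$S^{t-1}\hat R_t$ on Alice's side gives $H(B_t\bar B_t|X_t)\le u_{t-1}$, that is,
\begin{equation}
u_{t-1}-u_t\ge H(B_t|\bar B_tX_t). \label{eq:u}
\end{equation}
The mutual information between the laboratories, conditioned on the transcript, does not
increase either. Indeed, a local instrument $L\to L'Y$ satisfies
$I(L;K)\ge I(L'Y;K)\ge I(L';K|Y)$ for any other system $K$. The fresh input is independent of
the memories, and so
\begin{equation}
v_{t-1}\ge\tfrac12I(\hat R_tR_t\bar A_t;B_t\bar B_t|X_t)
=\tfrac12\big[H(B_t\bar B_t|X_t)+H(B_t\bar B_t|S^{t-1}X_t)\big].
\end{equation}
Subtracting $v_t$ gives
\begin{equation}
v_{t-1}-v_t\ge\tfrac12\big[H(B_t|\bar B_tX_t)+H(B_t|\bar B_tS^{t-1}X_t)
+I(S_t;\bar B_t|S^{t-1}X_t)\big]. \label{eq:v}
\end{equation}
By telescoping, the averages over $t$ of the right sides of \eqref{eq:u} and \eqref{eq:v} are
each at most $\frac1n\ln M$.

We next show that the memory is nearly the same for all $c$, an instance of the continuity of
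Stinespring dilations \cite{KSW08}. Let $|\Psi^{c,t}\rangle$ be the state after round $t$, with
the transcript recorded coherently in $X_t$ and in a copy $X_t'$. Later rounds do not affect
earlier outputs, so the first $t$ rounds have parallel error at most $\varepsilon$. Test them on
\begin{equation}
|\cC|^{-1/2}\sum_c|c\rangle|\varphi^c\rangle^{\otimes t}.
\end{equation}
After enlarging $X_t'$ if necessary, Uhlmann's theorem gives one isometry
$\Upsilon_t:E^t\to\bar A_t\bar B_tX_tX_t'$ with
\begin{equation}
\frac1{|\cC|}\sum_c\Big\Vert|\Psi^{c,t}\rangle-(J_c^{\otimes t}\otimes\Upsilon_t)
|\omega\rangle^{\otimes t}\Big\Vert^2\le2\varepsilon.
\end{equation}
Let $\Omega^t$ be the state of $P^t\bar B_tX_t$ obtained from
$\Upsilon_t|\omega\rangle^{\otimes t}$ by discarding $\bar A_tX_t'$ and dephasing $X_t$. For
every $c$, the real state of $S^t\bar B_tX_t$ is within trace distance $\delta$ of the image of
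$\Omega^t$ under $J_c^{\otimes t}$.

Now choose $t$ uniformly and form $\Omega_{PQT}$ from $\Omega^t$ by setting
\begin{equation}
P=P_t,\qquad Q=(t,X_t,\bar B_t),\qquad T=(t,X_t,P^{t-1}),
\end{equation}
with the classical registers copied. This state does not depend on $c$, and
$\Omega_P=\omega_P$. The right side of \eqref{eq:v} is half a signed sum of four conditional
entropies of $B_t$ or $S_t$. By (F1) and isometric invariance, the averaged right sides of
\eqref{eq:u} and \eqref{eq:v} differ from the two expressions in \eqref{eq:mem} by at most
$4\delta\ln|S_t|+2g(\delta)$. This proves \eqref{eq:finite}. Letting $\varepsilon\to0$ gives the
bound on $E_C(\cG)$.
\end{proof}

\section{Channels with a strictly larger sequential cost}
\label{sec:example}

\subsection{Construction}

Fix an integer $s\ge2$, eventually large, and set
\begin{equation}
d=s^{12},\qquad a=s^{-5},\qquad\eta=d^{-50},\qquad\beta^2=\eta da^4=\eta s^{-8},\qquad
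\gamma=\beta^2/512. \label{eq:param}
\end{equation}
We need real symmetric unitaries $U_1,\dots,U_d$ on a space $P$ such that, for all complex
coefficients,
\begin{equation}
\Big\Vert\sum_ix_iU_i\Big\Vert\le3\Vert x\Vert_2,\qquad
\Big\Vert\sum_{i\ne j}x_{ij}U_iU_j\Big\Vert\le4\Vert x\Vert_2, \label{eq:free}
\end{equation}
and such that $\Tr U_i=0$ and $\Tr U_iU_j=0$ for $i\ne j$.

To obtain them, take $U_i=\left(\begin{smallmatrix}0&G_i\\G_i^T&0\end{smallmatrix}\right)$ with
independent Haar orthogonal $G_i$. By (F5), the two norms have limits at most $2\Vert x\Vert_2$
and $3\Vert x\Vert_2$. They are Lipschitz in $x$ with constants depending only on $d$, so the
convergence is uniform on the unit sphere. Hence \eqref{eq:free} holds for some realization of
finite size. Replacing $U_i$ by $\bigoplus_{z\in\{\pm1\}^d}z_iU_i$ preserves \eqref{eq:free} and
makes the traces vanish. By duality, every state of $P$ satisfies
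\begin{equation}
\sum_i\av{U_i}^2\le9,\qquad\sum_{i\ne j}|\av{U_iU_j}|^2\le16,\qquad
0\le\big[\av{U_iU_j}\big]_{i,j=1}^d\le9I. \label{eq:dual}
\end{equation}

Put $U_0=I$, $\tau_0=1-d\eta\ge\frac12$, and $\tau_1=\dots=\tau_d=\eta$. Define channels from
$P$ to a $(d+1)$-dimensional system $F$ by
\begin{equation}
\cF(\rho)=\sum_{i,j=0}^d\sqrt{\tau_i\tau_j}\,\Tr\{U_i\rho U_j\}\,|i\rangle\langle j|,\qquad
\cF_\theta(\rho)=\theta\cF(\rho)+(1-\theta)\Tr\{\rho\}\,\tau,
\end{equation}
where $\tau=\operatorname{diag}(\tau_0,\dots,\tau_d)=\cF(\pi)$. The channel $\cF$ is
complementary to a random-unitary channel. Exploiting a maximally entangled input to two such
channels is the method of \cite{HW08,H09}, and controlling a single use through (F5) is due to
Collins \cite{C18}. We put almost all the weight on the identity in order to control quantum
side information as well.

For $p\in[0,1]$, let $\nu_p$ be the diagonal qubit state with entries
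$\frac12(1\pm(1-p)\sqrt\gamma)$. Pinsker's inequality and $\ln x\le x-1$ give
\begin{equation}
\ln2-\gamma\le H(\nu_p)\le\ln2-\tfrac12(1-p)^2\gamma,\qquad H(\nu_1)=\ln2. \label{eq:nu}
\end{equation}
Let $B$ consist of $F$ and this qubit, and define
\begin{equation}
\cB_0(\rho)=\Tr\{\rho\}\,\tau\otimes\nu_0,\qquad\cB_1(\rho)=\cF_a(\rho)\otimes\nu_1,\qquad
h=H(\tau)+\ln2.
\end{equation}
Choose isometric extensions $J_c:P\to R_c\otimes B$ of $\cB_c$, and let $R=R_0\oplus R_1$. Let
$\cG_{C\to RB}$ be the channel with a qubit input and the isometric extension
\begin{equation}
V|c\rangle_C=J_c|\Phi\rangle_{PE},\qquad c\in\{0,1\}. \label{eq:V}
\end{equation}
\emph{Our example is the channel $\cN=\cN^{\cG}$ of Section~\ref{sec:return}.}

If the control is fixed to $|c\rangle$, then $\cN$ is implemented by LOCC from the state
$\cG(|c\rangle\langle c|)$, and the procedure of Section~\ref{sec:return} recovers that state.
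Both restrictions of $\cN$ are therefore resource-seizable.

\subsection{Upper bound on the parallel cost}

\begin{proposition}
\label{prop:parallel}
The channel $\cN$ satisfies $E_F(\cN)\le h$ and $E_C^{(p)}(\cN)\le h-\gamma/8$.
\end{proposition}

\begin{proof}
We begin with two copies of $\cF_{a/2}$. Since $\cF(\pi)=\tau$,
\begin{equation}
\cF_{a/2}^{\otimes2}(\Phi)=\tfrac{a^2}4\cF^{\otimes2}(\Phi)+\big(1-\tfrac{a^2}4\big)\tau\otimes\tau.
\label{eq:two}
\end{equation}
Consider the projection onto the span of the vectors $|i,0\rangle-|0,i\rangle$, $1\le i\le d$.
It has probability zero in $\cF^{\otimes2}(\Phi)$, because $U_i^T=U_i$ implies
$(U_i\otimes I)|\Phi\rangle=(I\otimes U_i)|\Phi\rangle$. It has probability
$d\eta\tau_0\ge d\eta/2$ in $\tau\otimes\tau$. By data processing and the Hellinger bound, the
state \eqref{eq:two} has
\begin{equation}
I(F_1;F_2)\ge\frac{d\eta}2\Big(1-\sqrt{1-a^2/4}\Big)^2\ge\frac{d\eta a^4}{128}=4\gamma.
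\end{equation}
Let $J:P\to R'F$ be an isometric extension of $\cF_{a/2}$, and let $\xi_{R'F}=J\pi J^\dagger$.
The pure state $(J\otimes J)|\Phi\rangle$ has two marginals equal to $\xi$. By (F2),
\begin{equation}
2E_C(\xi)=E_C(\xi\otimes\xi)\le H(F_1F_2)\le2H(\tau)-4\gamma.
\end{equation}
By \eqref{eq:reg}, some $k$ satisfies $E_F(\xi^{\otimes k})\le k(H(\tau)-\gamma)$. Pure-state
decompositions arise from rank-one measurements of a purifying system \cite{HJW93}. Hence there
is a rank-one measurement $\mathcal{M}$ of $E^k$ whose outcome $Y$ has $I(F^k;Y)\ge k\gamma$ in
the state $\cF_{a/2}(\Phi_{PE})^{\otimes k}$.

Set $\cB_p=(1-p)\cB_0+p\cB_1$. Its two marginals are the channel $\cF_{pa}$ and the constant
state $\nu_p$. We claim that applying $\mathcal{M}$ to $\cB_p(\Phi_{PE})^{\otimes k}$ gives
\begin{equation}
H(B^k|Y)\le kH(\tau)-I(F^k;Y)+kH(\nu_p)\le k(h-\gamma/8)\qquad\text{for all }p\in[0,1].
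\label{eq:allp}
\end{equation}
The first inequality is subadditivity. For $p\le\frac12$, the second follows from \eqref{eq:nu}.
For $p\ge\frac12$, the channel $\cF_{a/2}$ is a post-processing of $\cF_{pa}$, so
$I(F^k;Y)\ge k\gamma$ still holds.

Now take any pure input to $\cN^{\otimes n}$, including a reference. The spaces $R_0$ and $R_1$
are orthogonal, so after $V^{\otimes n}$ the marginal on $B^nE^n$ is
\begin{equation}
\sum_{c^n}\mu(c^n)\bigotimes_{t=1}^n\cB_{c_t}(\Phi_{PE}) \label{eq:mixture}
\end{equation}
for some distribution $\mu$. The Bell measurements, together with any rank-one measurement of
$E^n$ with outcome $Y'$, give a pure-state decomposition of the channel output. Its entanglement
of formation is therefore at most $H(B^n|W^nY')\le H(B^n|Y')$, and the last quantity depends
only on \eqref{eq:mixture}. For $n=1$, it is at most $H(B)\le h$.

For $n$ divisible by $k$, permute the positions uniformly at random, apply $\mathcal{M}$ to each
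block of $k$ positions, and let $Y'$ record the permutation and all outcomes. Adjoin the Hamming
weight $L$ of $c^n$ to \eqref{eq:mixture} as a classical register. Subadditivity, followed by
forgetting the permutation and the other blocks' outcomes, gives
\begin{equation}
H(B^n|Y')\le\ln(n+1)+\sum_{\text{blocks}}H(B_{\text{block}}|Y_{\text{block}}L).
\end{equation}
Given $L$, the controls in a block are $k$ draws without replacement. Their distribution is
within total variation distance $k^2/n$ of independent bits with mean $L/n$. By \eqref{eq:allp}
and (F1), each summand is at most $k(h-\gamma/8)+o(1)$ as $n\to\infty$, uniformly in the input.
The proposition follows from \eqref{eq:reg}.
\end{proof}

\subsection{A weakly entangled memory gives almost no saving}

The next proposition says that a memory whose conditional mutual information with $P$ is of
order $\gamma$ lowers the entropy of the output by much less than $\gamma$. Its proof rests on
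the following estimate, which is established in Appendix~\ref{app:coherence}. Neither statement
restricts the dimensions of $Q$ and $T$.

\begin{lemma}
\label{lem:coherence}
Suppose that $I(P;Q|T)_\Omega\le\beta^2$. Let $K_1,\dots,K_d$ be operators on $Q$, and let $\Pi$
be a projection with $\sum_iK_i^\dagger K_i\le\Pi$. Define
\begin{equation}
w=\re\sum_i\av{U_i\otimes K_i}_\Omega,\qquad q=\av{\Pi}_\Omega,\qquad
m=\sum_i\av{K_iK_i^\dagger}_\Omega.
\end{equation}
Then $w^2\le150\,s\,(q+\eta m)$. Moreover, any operators $\Lambda_{ij}=\Lambda_{ji}^\dagger$ on
$Q$ of norm at most $d$ satisfy
\begin{equation}
\sum_{1\le i\ne j\le d}\big[2\av{U_iU_j\otimes\Lambda_{ij}}_\Omega
-\av{\Lambda_{ij}\Lambda_{ij}^\dagger}_\Omega\big]\le17. \label{eq:excited}
\end{equation}
\end{lemma}

\begin{proposition}
\label{prop:memory}
If $\Omega_P=\pi$ and $I(P;Q|T)_\Omega\le\beta^2$, then the state $\cF_a(\Omega_{PQ})$ has
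\begin{equation}
I(F;Q)=O\!\left(\gamma\,\frac{\ln^2s}{s}\right).
\end{equation}
\end{proposition}

\begin{proof}
Restrict $Q$ to the support of $\Omega_Q$, and put $\rho=\cF(\Omega_{PQ})$,
$\sigma=\tau\otimes\Omega_Q$, and $\Delta=\rho-\sigma$. Dephasing $F$ takes $\rho$ to $\sigma$,
so the pinching inequality gives $\rho\le(d+1)\sigma$. Consequently,
\begin{equation}
-\sigma\le\Delta\le d\sigma,\qquad\Tr\Delta^2\sigma^{-1}=\Tr\rho^2\sigma^{-1}-1\le d.
\label{eq:pinch}
\end{equation}
By operator concavity, $\ln(\sigma+a\Delta)-\ln\sigma$ is at most the derivative of the
logarithm at $\sigma$ in the direction $a\Delta$. Take the trace against $\sigma+a\Delta$ and
use $\Tr\Delta=0$. In an eigenbasis of $\sigma$, the result is
\begin{equation}
I(F;Q)=D(\sigma+a\Delta\Vert\sigma)\le
a^2\sum_{x,y}|\Delta_{xy}|^2\,\frac{\ln\sigma_x-\ln\sigma_y}{\sigma_x-\sigma_y},
\end{equation}
where the quotient is $1/\sigma_x$ for equal eigenvalues. For $u\ge v>0$, the inequality
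$\ln z\le z-1$ gives
\begin{equation}
\frac{\ln u-\ln v}{u-v}\le\frac{2+\ln(u/v)}{u+v}\le\frac{2+\ln(d/\eta)}{u+v}+\frac{\eta}{dv}.
\end{equation}
Together with \eqref{eq:pinch}, this shows that
\begin{equation}
I(F;Q)\le a^2\big[O(\ln s)\,\chi+2\eta\big],\qquad
\chi\equiv\sum_{x,y}\frac{2|\Delta_{xy}|^2}{\sigma_x+\sigma_y}. \label{eq:chi}
\end{equation}

To bound $\chi$, let $\Lambda=2\int_0^\infty e^{-z\sigma}\Delta e^{-z\sigma}\,\mathrm{d}z$. Then
$\chi=\Tr\Lambda\Delta=\Tr\sigma\Lambda^2$, and $\Vert\Lambda\Vert\le d$ by \eqref{eq:pinch}.
Write $\Lambda=\sum_{i,j=0}^d|i\rangle\langle j|\otimes\Lambda_{ij}$. Its diagonal blocks vanish
because those of $\Delta$ do. Thus
\begin{equation}
\chi=2\Tr\Lambda\Delta-\Tr\sigma\Lambda^2=\sum_{0\le i\ne j\le d}
\big[2\sqrt{\tau_i\tau_j}\av{U_iU_j\otimes\Lambda_{ij}}
-\tau_i\av{\Lambda_{ij}\Lambda_{ij}^\dagger}\big].
\end{equation}
By \eqref{eq:excited}, the terms with $i,j\ge1$ contribute at most $17\eta$. With
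$\Gamma_i=\Lambda_{i0}$, the remaining terms sum to
\begin{equation}
f(\Gamma)=4\sqrt{\eta\tau_0}\,\re\sum_i\av{U_i\otimes\Gamma_i}
-\tau_0\sum_i\av{\Gamma_i^\dagger\Gamma_i}-\eta\sum_i\av{\Gamma_i\Gamma_i^\dagger}.
\end{equation}
The spectrum of $\sum_i\Gamma_i^\dagger\Gamma_i$ lies in $[0,d^2]$. Cover it by $[0,\eta/d]$ and
$O(\ln s)$ further disjoint intervals of the form $(\lambda/2,\lambda]$. If $\Pi$ runs over the
corresponding spectral projections, then $f(\Gamma)=\sum_\Pi f(\Gamma\Pi)$.

For the first interval, $\Vert\sum_iU_i\otimes\Gamma_i\Pi\Vert\le\sqrt d\sqrt{\eta/d}$, so
$f(\Gamma\Pi)\le4\eta$. For each other interval, the operators $K_i=\Gamma_i\Pi/\sqrt\lambda$
obey $\Pi/2\le\sum_iK_i^\dagger K_i\le\Pi$. In the notation of Lemma~\ref{lem:coherence}, and
with $z=\lambda(q+\eta m)$,
\begin{equation}
f(\Gamma\Pi)\le4\sqrt{\eta\lambda}\,|w|-\frac\lambda4(q+\eta m)
\le4\sqrt{150\,\eta sz}-\frac z4\le2400\,\eta s.
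\end{equation}
Therefore $\chi=O(\eta s\ln s)$. Inserting this in \eqref{eq:chi} and using
$a^2\eta s=\eta s^{-9}=512\gamma/s$ completes the proof.
\end{proof}

\subsection{Separation of the two costs}

\begin{theorem}
\label{thm:separation}
Let $\kappa\in(0,1)$. For all sufficiently large $s$, the finite-dimensional channel $\cN$
constructed above satisfies
\begin{equation}
E_C^{(p)}(\cN)\le h-\frac\gamma8<h-\frac{\kappa\gamma}8\le E_C(\cN), \label{eq:sep}
\end{equation}
and hence \eqref{eq:main}. Moreover, there are $\varepsilon_0,\delta_0>0$ such that every
sequential code for $\cN$, of any length and with parallel error at most $\varepsilon_0$, has
rate at least $E_C^{(p)}(\cN)+\delta_0$.
\end{theorem}

\begin{proof}
By \eqref{eq:V}, the inputs $|0\rangle$ and $|1\rangle$ form a hidden family for $\cG$, with
$\omega=\Phi_{PE}$ and with the channels $\cB_0,\cB_1$ of the construction. Let $\Omega_{PQT}$ be
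any extension of $\pi_P$.

Suppose first that $I(P;Q|T)>\beta^2$. For $c=0$, the output $B$ is independent of $QT$. By
\eqref{eq:nu}, the second expression in \eqref{eq:mem} is
\begin{equation}
H(\tau)+H(\nu_0)+\tfrac12I(P;Q|T)\ge h-\gamma+256\gamma\ge h.
\end{equation}
Suppose instead that $I(P;Q|T)\le\beta^2$. For $c=1$, the first expression in \eqref{eq:mem} is
$h-I(F;Q)$. By Proposition~\ref{prop:memory}, this is at least $h-\kappa\gamma/8$ once $s$
exceeds a threshold depending only on $\kappa$.

Thus $\Emem(\cG,\{0,1\})\ge h-\kappa\gamma/8$. Theorem~\ref{thm:converse},
\eqref{eq:reduction}, and Proposition~\ref{prop:parallel} give \eqref{eq:sep}.
Proposition~\ref{prop:parallel} also gives
$(1-\kappa)E_F(\cN)+\kappa E_C^{(p)}(\cN)\le h-\kappa\gamma/8$, which proves \eqref{eq:main}.

For the last assertion, convert the code into one for $\cG$ as in Section~\ref{sec:return}. Take
$\delta_0=(1-\kappa)\gamma/16$, and choose $\varepsilon_0$ so that the error terms in
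\eqref{eq:finite} total at most $\delta_0$.
\end{proof}

The parallel cost of $\cN^{\otimes k}$ is always $k$ times that of $\cN$. The sequential cost
lacks this property.

\begin{corollary}
The channels of Theorem~\ref{thm:separation} satisfy $E_C(\cN^{\otimes k})<kE_C(\cN)$ for all
sufficiently large $k$.
\end{corollary}

\begin{proof}
By the upper bound in \eqref{eq:sandwich}, $\frac1kE_C(\cN^{\otimes k})\le\frac1kE_F(\cN^{\otimes
k})$. By \eqref{eq:reg}, the right side tends to $E_C^{(p)}(\cN)<E_C(\cN)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have given a converse for sequential LOCC simulation of any finite-dimensional channel, and we
have used it to show that the sequential and parallel entanglement costs are different
quantities. The equality \eqref{eq:wilde} can fail as soon as two resource-seizable channels are
selected by a coherent control. The extra cost comes from having to deliver outputs on demand,
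since the proof never uses an adaptive discriminator.

Several questions remain. The gap guaranteed by \eqref{eq:sep} is of order $s^{-608}$ with $s$
large, and we have not bounded the dimension of $P$. We do not know whether the gap can be
unbounded, or how small an example can be; by \cite{AF26}, its input and output must both have
dimension at least three. The memory bound draws its strength from distinct inputs that the
environment cannot tell apart, and it would be useful to characterize the channels for which
such inputs raise the cost. Finally, Theorem~\ref{thm:separation} rules out the regularized
entanglement of formation as a general formula for $E_C(\cN)$, and we have not found a
replacement.

\appendix

\section{Proof of Lemma~\ref{lem:coherence}}
\label{app:coherence}

Throughout this appendix, $I(P;Q|T)_\Omega\le\beta^2$ and the parameters are those of
\eqref{eq:param}. In particular, $\beta\le d^{-25}$ and $d\ge4096$.

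Call a Hermitian operator on $P^k\otimes Q$ \emph{short} if it is a sum of at most $d^5$ terms
$A_\alpha\otimes Y_\alpha$, with $A_\alpha$ and $Y_\alpha$ Hermitian contractions on $P^k$ and
$Q$. The Hermitian part of a tensor product of two contractions is a sum of two such terms, and
large coefficients can be handled by repeating terms. Let $\operatorname{prod}(\Theta)$ be the
largest expectation of $\Theta$ in a product state across $P^k:Q$.

The first lemma combines iterated recovery, as in \cite{LW18}, with the information-theoretic de
Finetti argument of \cite{BH17}.

\begin{lemma}
\label{lem:extension}
For each $k\le d$, there is a state $\zeta_{P_1\cdots P_kQ}$ with the following properties.
\begin{enumerate}
\item $\zeta_Q=\Omega_Q$, and each $\zeta_{P_jQ}$ is within Bures distance $k\beta$ of
$\Omega_{PQ}$.
\item Every short $\Theta$ satisfies $\av{\Theta}_\zeta\le\operatorname{prod}(\Theta)+1$.
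\end{enumerate}
For $k=1$, the second property also holds with $\Omega_{PQ}$ in place of $\zeta$.
\end{lemma}

\begin{proof}
Take $\cR$ from (F3) and put $\mathcal{E}=\Tr_P\circ\,\cR$. In Bures distance, $\mathcal{E}$
moves $\Omega_{QT}$ by at most $\beta$, so $\mathcal{E}^j$ moves it by at most $j\beta$. Set
$N=d^5$ and $\ell=8N^3$. Apply $\cR$ to $\Omega_{QT}$ a total of $\ell k$ times, producing $\ell$
consecutive blocks of $k$ copies of $P$. Let $\zeta$ be the marginal on the first block and $Q$.

The state $\zeta_{P_jQ}$ is a marginal of $\cR\mathcal{E}^{j-1}(\Omega_{QT})$, which proves the
first property. Likewise, the marginal on any block and $Q$ is within distance $\ell k\beta$ of
$\zeta$.

Write $\Theta=\sum_{\alpha=1}^NA_\alpha\otimes Y_\alpha$, padding with zeros. On each block $b$,
choose an independent uniform index $\alpha$, measure $\{(I\pm A_\alpha)/2\}$, and let $z_b$
record the index and the sign. For a fixed $\alpha$, let $y_\alpha$ be the outcome of measuring
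$\{(I\pm Y_\alpha)/2\}$ on $Q$. The chain rule gives $\sum_bI(y_\alpha;z_b|z_{<b})\le\ln2$.
Hence some $b$ has
\begin{equation}
\sum_\alpha I(y_\alpha;z_b|z_{<b})\le N/\ell.
\end{equation}
Let $c_\alpha=\av{A_\alpha\otimes Y_\alpha}-\av{A_\alpha}\av{Y_\alpha}$, evaluated in the state
of block $b$ and $Q$ conditioned on $z_{<b}$. The index in $z_b$ equals $\alpha$ with probability
$1/N$, so Pinsker's inequality gives $I(y_\alpha;z_b|z_{<b})\ge\mathbb{E}c_\alpha^2/(2N)$. By
Cauchy--Schwarz,
\begin{equation}
\sum_\alpha\mathbb{E}|c_\alpha|\le\sqrt{2N^3/\ell}=\tfrac12.
\end{equation}
The expectation of $\Theta$ on block $b$ and $Q$ is thus at most
$\operatorname{prod}(\Theta)+\frac12$. Passing to $\zeta$, and for $k=1$ on to $\Omega_{PQ}$,
changes it by at most $2N(\ell k+1)\beta\le18d^{21}\beta<\frac12$.
\end{proof}

The second lemma shows that averaging the $U_i$ over several copies of $P$ makes them small in
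all but a few directions, whatever the joint state of the copies.

\begin{lemma}
\label{lem:average}
Let $2\le r\le d$ and $k=r^2+1$, and put $\bar U_i=\frac1k\sum_{j=1}^kU_i^{(j)}$ on $P^k$. For
every state of $P^k$ and every $d\times d$ matrix $0\le A\le I$,
\begin{equation}
\sum_{i,j}A_{ij}\av{\bar U_i\bar U_j}\le40\Big(1+\frac{\Tr A}r\Big).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that the state is permutation invariant. The matrix $G_{ij}=\av{\bar U_i\bar U_j}$
and its complex conjugate are positive semi-definite, so $G\le2\re G$, with the real part taken
entrywise. It suffices to show that the $r$ largest eigenvalues of $\re G$ sum to at most $20$,
for then every other eigenvalue is at most $20/r$.

Let $v_1,\dots,v_r$ be real orthonormal vectors, and put $L_l=\sum_iv_{li}U_i$. By
\eqref{eq:free}, $\Vert\sum_lx_lL_l\Vert\le3\Vert x\Vert_2$. Define
$c=\sum_l\av{L_l^{(1)}L_l^{(2)}}$. Split the first $r^2$ copies into $r$ groups of size $r$, and
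let $X_l$ be the average of $L_l$ over group $l$. The $X_l$ commute with one another and with
operators on the last copy. Diagonalizing them jointly gives
\begin{equation}
c=\Big\langle\sum_lX_lL_l^{(k)}\Big\rangle\le3\Big(\sum_l\av{X_l^2}\Big)^{1/2}
\le3\sqrt{9+(1-1/r)c}.
\end{equation}
Hence $c\le15$, and $\sum_lv_l^TGv_l\le9r/k+15\le20$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coherence}]
The left side of \eqref{eq:excited} is the expectation of a Hermitian operator with at most
$d^2(4d+d^2)\le d^5$ terms, so this operator is short. In a product state, its expectation is at
most
\begin{equation}
\sum_{i\ne j}\big[2|\av{U_iU_j}|\,|\av{\Lambda_{ij}}|-|\av{\Lambda_{ij}}|^2\big]
\le\sum_{i\ne j}|\av{U_iU_j}|^2\le16.
\end{equation}
Lemma~\ref{lem:extension} now proves \eqref{eq:excited}.

For the bound on $w$, put $Z=\sum_iU_i\otimes K_i^\dagger$. Then $w=\re\av{Z}_\Omega$, $Z=\Pi Z$,
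and $\Vert Z\Vert\le\sqrt d$. In any state of $Q$, the matrix $A_{ij}=\av{K_iK_j^\dagger}$
satisfies $0\le A\le I$, because $\Vert\sum_ix_iK_i\Vert\le\Vert x\Vert_2$. By \eqref{eq:dual},
the short operator $Z^\dagger Z-9\sum_iK_iK_i^\dagger$ has non-positive expectation in product
states. Lemma~\ref{lem:extension} gives
\begin{equation}
\av{Z^\dagger Z}_\Omega\le9m+1. \label{eq:second}
\end{equation}
We distinguish three ranges of $m$.

\textit{Case 1: $m\le1$.} By Cauchy--Schwarz, $w^2\le\av{\Pi}\av{Z^\dagger Z}\le10q$.

\textit{Case 2: $1<m\le s^3$.} Take $r=s^2$ and $k=s^4+1$, so that $k\beta\le2\sqrt\eta$. Let
$\zeta$ be as in Lemma~\ref{lem:extension}, and put $\bar Z=\sum_i\bar U_i\otimes K_i^\dagger$.
By Lemma~\ref{lem:average}, the short operator
$\bar Z^\dagger\bar Z-(40/r)\sum_iK_iK_i^\dagger$ has expectation at most $40$ in product states.
Since $\zeta_Q=\Omega_Q$ and $\bar Z=\Pi\bar Z$,
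\begin{equation}
\av{\bar Z^\dagger\bar Z}_\zeta\le41+40m/s^2\le81s,\qquad|\av{\bar Z}_\zeta|\le9\sqrt{sq}.
\end{equation}
For each $j$, choose purifications $\Psi$ of $\Omega_{PQ}$ and $\Psi'$ of $\zeta_{P_jQ}$ with
$\Vert\Psi-\Psi'\Vert\le2\sqrt\eta$. By \eqref{eq:second} and $Z^\dagger=Z^\dagger\Pi$,
\begin{equation}
|\av{Z}_\Omega-\av{Z}_{\zeta_{P_jQ}}|\le\Vert\Psi-\Psi'\Vert\,
\big(\Vert Z\Psi\Vert+\Vert Z^\dagger\Psi'\Vert\big)\le2\sqrt\eta\,\big(\sqrt{10m}+\sqrt{dq}\big).
\end{equation}
Averaging over $j$ and using $2\sqrt{\eta d}\le1$ gives $|w|\le10\sqrt{sq}+7\sqrt{\eta m}$.

\textit{Case 3: $m>s^3$.} For $z\in\{\pm1\}^d$, define
\begin{equation}
\Xi_z=2^{-d-1}\Big(I+\sum_iz_iK_i\Big)^\dagger\Big(I+\sum_iz_iK_i\Big).
\end{equation}
These operators satisfy
\begin{equation}
\sum_z\Xi_z=\tfrac12\Big(I+\sum_iK_i^\dagger K_i\Big)\le I,\qquad
\sum_zz_i\Xi_z=\tfrac12(K_i+K_i^\dagger).
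\end{equation}
Complete them to a measurement of $Q$ by adding the outcome $z=0$. After obtaining $z$, measure
the observable $\sum_iz_iU_i$ on $P$. The result has modulus at most $3\sqrt d$ by
\eqref{eq:free}, and its mean in any state is $\re\av{Z}$.

Let a recorded fair coin choose between this one-way measurement and $\{\Pi,I-\Pi\}$. By (F4),
there is one separable state $\sigma$ for which both measurements give relative entropy at most
$2\beta^2$ between $\Omega_{PQ}$ and $\sigma$. Pinsker's inequality and the Hellinger bound yield
\begin{equation}
|w-\re\av{Z}_\sigma|\le6\sqrt d\,\beta,\qquad\sqrt{\av{\Pi}_\sigma}\le\sqrt q+\sqrt2\,\beta.
\end{equation}
In a product state, \eqref{eq:dual} gives
$|\av{Z}|\le3(\sum_i|\av{K_i}|^2)^{1/2}\le3\sqrt{\av{\Pi}}$. By concavity of the square root,
$|\av{Z}_\sigma|\le3\sqrt{\av{\Pi}_\sigma}$ as well. Since $d\beta^2=\eta s^4\le s\eta m$,
\begin{equation}
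|w|\le3\sqrt q+7\sqrt d\,\beta\le3\sqrt q+7\sqrt{s\eta m}.
\end{equation}

In all three cases, $|w|\le\sqrt s\,(10\sqrt q+7\sqrt{\eta m})$. Cauchy--Schwarz then gives
$w^2\le150\,s\,(q+\eta m)$.
\end{proof}

\end{document}
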